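# Sharp bounds on the value of flexibility in random observation-based management of population dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A regime-switching population is observed at controlled Poisson times and can be harvested only at these times. A flexible manager decides on the spot, whereas an inflexible manager must decide one observation earlier. Their minimal costs are known to satisfy $\Phi^{(\mathrm F)}\le\Phi^{(\mathrm I)}$. We determine how far apart they can be when the per capita growth rate is non-increasing, the disutility is non-decreasing, and harvesting has a positive cost. Let $U$ be the disutility without management, $b$ the unavoidable observation cost, and $\rho\ge1$ an explicit factor by which postponing a harvest can raise its price. We prove $\Phi^{(\mathrm I)}-b\le p(\Phi^{(\mathrm F)}-b)+e^{-p}U$ for all $p\ge\rho$. Together with the trivial bounds, these inequalities describe exactly the closure of the set of attainable normalized costs. For $\rho=1$, flexibility is worth at most $U/e$, and two logistic regimes suffice to approach this constant. The description extends to decisions made any fixed number of observations in advance. It fails under an Allee effect, where flexibility can be worth almost all of $U$ even if $\rho=1$.

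**Keywords:** Population dynamics; Random observation; Impulse control; Value of information; Prophet region

## 1. Introduction

### 1.1 Problem background

Nuisance algae in a river are removed by cleaning the riverbed, and the site is visited only occasionally. A manager who has a cleaning crew available at every visit can react to what is found. Otherwise, the crew has to be booked for a later visit. Whether the first arrangement is worth paying for depends on how much the second can lose.

Yoshioka, Yaegashi, and Tsujimura (2020), hereafter YYT, modeled these arrangements as the flexible and inflexible cases of a stochastic control problem. They proved $\Phi^{(\mathrm F)}\le\Phi^{(\mathrm I)}$ for the value functions (their Proposition C.1). They also computed the value of information (VOI) $V=\Phi^{(\mathrm I)}-\Phi^{(\mathrm F)}$ for a river in Japan. We ask how large $V$ can be.

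### 1.2 Mathematical background

Control at Poisson times was studied by Wang (2001). For optimal stopping, Hobson and Zeng (2019) allowed a controlled intensity, and Lange and Ralph (2026) characterized the high-intensity limit.

Inflexibility is a form of execution delay. Impulse control with delay has been treated by Bruder and Pham (2009), by Hamadène and Hdhiri (2026), and, under random observations, by Yoshioka and Yaegashi (2020). These works characterize the value or an optimal policy of a given problem. Zhong (2026) found the first-order loss from holding actions fixed over short intervals. To our knowledge, no sharp non-asymptotic upper bound on $V$ is available.

The idea of comparing two information structures through the set of all attainable pairs of values comes from prophet theory. For arbitrarily dependent $[0,1]$-valued sequences, Hill and Kertz (1983) showed that the expected supremum is at most $s-s\ln s$ when the optimal stopping value is $s$, and that this is sharp. Allaart (2006) studied prophet inequalities with Poisson arrivals. The Hill–Kertz curve reappears below as part of our boundary, although neither manager foresees anything and their theorem is not used.

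### 1.3 Contributions of this paper

We call a model *compensatory* if its per capita growth rate is non-increasing in the population. The logistic model used in the computations of YYT is compensatory. Throughout, the disutility is non-decreasing and harvesting has a positive cost.

1. For compensatory models, we prove a reverse of Proposition C.1 of YYT (**Proposition 3.3**). It allows any finite flow chain, adaptive observation intensities, and any fixed lead between a decision and its execution.
2. We show that nothing more can be said about the two normalized costs in this class, given an upper bound on the price factor $\rho$ defined in (4) (**Proposition 4.2**). In particular,
$$V\le\Big(1-\frac{1-e^{-\rho}}{\rho}\Big)U$$
is sharp, where $U$ is the disutility without management. This construction uses many regimes and non-logistic growth.
3. The curved part of the boundary, and the bound $U/e$ for $\rho=1$, are already approached with two logistic regimes and a convex disutility (**Proposition 4.1**). The ratio $\Phi^{(\mathrm I)}/\Phi^{(\mathrm F)}$ is unbounded in this family.
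4. The general growth assumptions of YYT permit an Allee effect. Under those assumptions, $V/U$ can be arbitrarily close to 1 with $\rho=1$ (**Proposition 4.3**).

### 1.4 Organization of this paper

Section 2 sets up the model, Section 3 proves the upper bound, and Section 4 presents the examples. Section 5 concludes. **Appendix A** contains a dynamic programming argument, and **Appendix B** contains the construction behind Proposition 4.2.

## 2. Mathematical model

### 2.1 System dynamics and control

#### 2.1.1 Flow regimes and population dynamics

Let $\alpha$ be a continuous-time Markov chain on a finite set $J$ with switching rates $w_{i,j}$. Between harvests, the population $X_t\in D=[0,1]$ follows

$$\mathrm dX_t=G(\alpha_t,X_t)X_t\,\mathrm dt, \tag{1}$$

where each $G(i,\cdot)$ is Lipschitz continuous and $G(i,1)\le0$. The model is compensatory if each $G(i,\cdot)$ is non-increasing. An example is Eq. (73) of YYT, namely $G(i,x)=\mu(1-x/c_i)-\eta Q_i$, where $Q_i$ is the discharge.

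Paths of $X$ are left-continuous. A harvest at time $t$ gives $X_{t+}=qX_t$ for a fixed $q\in(0,1)$.

#### 2.1.2 Observation and intervention

Let $\Lambda\subset(0,\infty)$ be a finite set of intensities with minimum $\underline\lambda$ and maximum $\lambda$. We generate the observations by thinning (Lewis and Shedler, 1979). Let $N$ be a Poisson process of rate $\lambda$ with points $\sigma_1<\sigma_2<\cdots$ and independent uniform marks $\xi_n\in[0,1]$, all independent of $\alpha$. Set $\sigma_0=\tau_0=0$.

At the observation time $\tau_k$, the manager sees $(\alpha_{\tau_k},X_{\tau_k})$ and chooses $\lambda^{(k)}\in\Lambda$. The next observation time $\tau_{k+1}$ is the first $\sigma_n>\tau_k$ with $\xi_n\le\lambda^{(k)}/\lambda$.

The manager also decides at $\tau_k$ whether to place a harvesting *order*. Under the *lead* $\ell\in\{0,1,2,\dots\}$, this order is executed at $\tau_{k+\ell}$ and cannot be cancelled. No order precedes time 0, and there is no harvest at time 0. Decisions are measurable functions of the observations made so far.

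The lead $\ell=0$ is the flexible case of YYT. The lead $\ell=1$ is their inflexible case, as specified by their Eqs. (93) and (97).

### 2.2 Performance index

Let $\delta>0$ be the discount rate and $d>0$ the observation cost. The disutility $h:D\to[0,\infty)$ is continuous and non-decreasing. The harvesting cost $K:J\times D\to(0,\infty)$ is continuous. For a fixed initial state, $\Phi^{(\ell)}$ is the infimum, over policies with lead $\ell$, of

$$\phi=\underbrace{\mathbb E\int_0^\infty e^{-\delta t}h(X_t)\,\mathrm dt}_{\phi_h}
+\underbrace{d\,\mathbb E\sum_{k\ge1}e^{-\delta\tau_k}}_{\phi_d}
+\underbrace{\mathbb E\sum_{k:\text{ harvest at }\tau_k}e^{-\delta\tau_k}K(\alpha_{\tau_k},X_{\tau_k})}_{\phi_K}. \tag{2}$$

Thus $\Phi^{(\mathrm F)}=\Phi^{(0)}$ and $\Phi^{(\mathrm I)}=\Phi^{(1)}$.

Every policy observes all points with $\xi_n\le\underline\lambda/\lambda$. Hence $b\le\phi_d\le d\lambda/\delta$, where $b=d\underline\lambda/\delta$. Let $U$ be the value of $\phi_h$ without harvesting. An *instance* is a model together with an initial state for which $U>0$. Its normalized costs satisfy

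$$u_\ell=\frac{\Phi^{(\ell)}-b}{U},\qquad 0\le u_0\le u_\ell\le1. \tag{3}$$

Indeed, a flexible manager can follow any policy with lead $\ell$, and never harvesting under the intensity $\underline\lambda$ costs $U+b$.

Set $\overline K(i)=\max_xK(i,x)$ and $\underline K(i)=\min_xK(i,x)$. For $\ell\ge1$, the *price factor* is

$$\rho_\ell=\max\Big\{1,\ \max_{i\in J}\frac1{\underline K(i)}\,
\mathbb E\Big[e^{-\delta\sigma_\ell}\overline K(\alpha_{\sigma_\ell})+d\sum_{j=1}^{\ell}e^{-\delta\sigma_j}\,\Big|\,\alpha_0=i\Big]\Big\}, \tag{4}$$

and $\rho=\rho_1$. It compares the price of a postponed harvest, including the extra visits, with that of an immediate one. It does not involve $G$, $h$, or $q$.

Suppose that $K=P\kappa$ in flood regimes and $K=\kappa$ otherwise, where $P\ge1$ is the flood penalty. The expectation in (4) is then at most $\frac{\lambda}{\lambda+\delta}(P\kappa+\ell d)$, so that

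$$d\le\frac{\kappa\delta}{\ell\lambda}\quad\Longrightarrow\quad \rho_\ell\le P\ \text{ and }\ \phi_d\le\kappa\ \text{ for every policy}. \tag{5}$$

In particular, $\rho_\ell=1$ if $K$ is constant and $d$ is small.

### 2.3 Enlarged policies

Let $(\mathcal G_t)$ be the filtration generated by $\alpha$ and the marked process $N$. An *enlarged policy* may use all of $\mathcal G_{\tau_k}$ for its decisions at $\tau_k$. The following standard fact, proved in **Appendix A**, allows one manager to simulate another.

***Proposition 2.1***

*For each $\ell\ge0$, the infimum of (2) over enlarged policies with lead $\ell$ equals $\Phi^{(\ell)}$.*

## 3. Mathematical analysis of the value of information

In this section, the model is compensatory and $\ell\ge1$. We fix a flexible policy with population $X$ and imitate it with a lag.

### 3.1 Postponed harvesting

Set $\chi_n=1$ if the flexible policy harvests at $\sigma_n$ and $\chi_n=0$ otherwise, with $\chi_n=0$ for $n\le0$. Let $Y$ be the population that has the same initial state and is harvested at $\sigma_n$ exactly when $\chi_{n-\ell}=1$.

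Write $S_{s,t}$ for the solution map of (1) along the path of $\alpha$. Set

$$X^{[n]}_t=S_{\sigma_n,t}(X_{\sigma_n+})\quad(n\ge0,\ t\ge\sigma_n),\qquad X^{[n]}=X^{[0]}\quad(n<0).$$

This is the flexible population with all harvests after $\sigma_n$ omitted. In particular, $X^{[0]}$ is the unmanaged population and depends only on $\alpha$.

The next proposition uses the familiar monotonicity and subhomogeneity of compensatory flows.

***Proposition 3.1***

*We have $Y_t\le X^{[n-\ell]}_t$ for $n\ge0$ and $\sigma_n<t\le\sigma_{n+1}$.*

**(Proof of Proposition 3.1)**

The map $S_{s,t}$ preserves order. For two solutions $x_t\ge x'_t>0$ of (1), the derivative of $\ln(x_t/x'_t)$ is $G(\alpha_t,x_t)-G(\alpha_t,x'_t)\le0$. Therefore $S_{s,t}(qx)\ge qS_{s,t}(x)$, which gives

$$X^{[m]}_t\ge q^{\chi_m}X^{[m-1]}_t \tag{6}$$

for every integer $m$, wherever the left-hand side is defined.

The claim holds with equality for $n=0$. If it holds for $n-1$, then (6) yields

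$$Y_{\sigma_n+}=q^{\chi_{n-\ell}}Y_{\sigma_n}\le q^{\chi_{n-\ell}}X^{[n-\ell-1]}_{\sigma_n}\le X^{[n-\ell]}_{\sigma_n}.$$

The flow preserves this inequality up to $\sigma_{n+1}$. □

### 3.2 Deleting the latest Poisson points

By Proposition 3.1, the lag does no more harm at time $t$ than deleting the last $\ell$ points of $N$ before $t$. We now express this deletion as a change of measure, in the spirit of the Mecke formula (Last and Penrose, 2017). The essential point is that the density does not depend on the policy or on $\alpha$.

For $j\ge0$ and $0<a\le1$, define

$$\psi_j(a)=a\sum_{m=0}^{j}\frac{(-\ln a)^m}{m!},\qquad\psi_j(0)=0. \tag{7}$$

Then $\psi_j(e^{-\lambda T})=\mathbb P(N_T\le j)$. Since $\psi_\ell'(a)=(-\ln a)^\ell/\ell!$, the function $\psi_\ell$ is concave. For $p>0$ and a standard exponential variable $\mathcal E$, set

$$c_\ell(p)=\max_{0\le a\le1}\{\psi_\ell(a)-pa\}
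=\int_0^1(\psi'_\ell(a)-p)_+\,\mathrm da
=\mathbb E\Big(\frac{\mathcal E^\ell}{\ell!}-p\Big)_+. \tag{8}$$

In particular, $c_1(p)=e^{-p}$.

***Proposition 3.2***

*For all $t>0$ and $p>0$,*

$$\mathbb E\,h(Y_t)\le p\,\mathbb E\,h(X_t)+c_\ell(p)\,\mathbb E\,h(X^{[0]}_t). \tag{9}$$

**(Proof of Proposition 3.2)**

By Proposition 3.1,

$$\mathbb E\,h(Y_t)\le\mathbb E\big[h(X^{[0]}_t);N_t\le\ell\big]+\sum_{n\ge1}\mathbb E\big[h(X^{[n]}_t);N_t=n+\ell\big].$$

Condition on the whole path of $\alpha$ and on the first $n$ marked points. On $\{\sigma_n\le t\}$, these determine $X^{[n]}_t$, while $N_t-n$ is Poisson with mean $\lambda(t-\sigma_n)$. The conditional probability of $\{N_t=n+\ell\}$ is therefore $(\lambda(t-\sigma_n))^\ell/\ell!$ times that of $\{N_t=n\}$. Since $X_t=X_t^{[n]}$ a.s. on $\{N_t=n\}$, we obtain

$$\mathbb E\,h(Y_t)\le\mathbb E[h(X_t)W_t],\qquad
W_t=\begin{cases}(\lambda(t-\sigma_{N_t}))^\ell/\ell!&(N_t\ge1),\\ e^{\lambda t}\,\mathbb P(N_t\le\ell)&(N_t=0).\end{cases} \tag{10}$$

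Extend the Poisson points independently to negative times. Let $\mathcal E$ be $\lambda$ times the distance from $t$ back to the preceding point. Then $\mathcal E$ is standard exponential, $\{N_t=0\}=\{\mathcal E>\lambda t\}$ a.s., and

$$\mathbb E[\mathcal E^\ell/\ell!\,;\mathcal E>\lambda t]=\mathbb P(N_t\le\ell).$$

Hence $W_t=\mathbb E[\mathcal E^\ell/\ell!\mid N_s,\ 0\le s\le t]$. Jensen's inequality and (8) give $\mathbb E(W_t-p)_+\le c_\ell(p)$.

Finally, $0\le h(X_t)\le h(X_t^{[0]})$ implies

$$h(X_t)W_t\le p\,h(X_t)+h(X^{[0]}_t)(W_t-p)_+.$$

The two factors of the last term are independent, which proves (9). □

### 3.3 The upper bound

For $r\ge1$ and $0\le s\le1$, define the continuous function

$$B_{\ell,r}(s)=\min\Big\{1,\ \max_{0\le a\le s}\big[\psi_\ell(a)+r(s-a)\big]\Big\}. \tag{11}$$

***Proposition 3.3***

*Let $\ell\ge1$. For every compensatory instance and every $p\ge\rho_\ell$,*

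$$\Phi^{(\ell)}-b\le p\,(\Phi^{(0)}-b)+c_\ell(p)\,U. \tag{12}$$

*Consequently, $u_\ell\le B_{\ell,r}(u_0)$ whenever $\rho_\ell\le r$.*

**(Proof of Proposition 3.3)**

We realize $Y$ by an enlarged policy with lead $\ell$. At each of its observation times $\sigma_n$, including $\sigma_0$, this policy acts as follows.

- It places an order if and only if $\chi_n=1$.
- It chooses the intensity $\lambda$ if one of $\chi_n,\dots,\chi_{n-\ell+1}$ equals 1. Otherwise, it chooses the intensity that the flexible policy uses just after $\sigma_n$.

These decisions are $\mathcal G_{\sigma_n}$-measurable. In the first case of the second rule, the next observation is $\sigma_{n+1}$. In the second case, it is the next observation of the flexible policy. Thus no flexible observation is missed, and an order placed at $\sigma_n$ is executed at $\sigma_{n+\ell}$. Every additional observation lies among $\sigma_{n+1},\dots,\sigma_{n+\ell}$ for some $n$ with $\chi_n=1$.

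Let $\phi_h,\phi_d,\phi_K$ be the costs of the flexible policy. By the strong Markov property and (4), the harvests and additional observations of the new policy cost at most

$$\sum_{n\ge1}\mathbb E\Big[\chi_n\Big(e^{-\delta\sigma_{n+\ell}}\overline K(\alpha_{\sigma_{n+\ell}})+d\sum_{j=1}^\ell e^{-\delta\sigma_{n+j}}\Big)\Big]
\le\rho_\ell\sum_{n\ge1}\mathbb E\big[\chi_ne^{-\delta\sigma_n}\underline K(\alpha_{\sigma_n})\big]\le\rho_\ell\phi_K.$$

By Proposition 3.2, its disutility is at most $p\phi_h+c_\ell(p)U$. Using Proposition 2.1, $\phi_d\ge b$, and $p\ge\rho_\ell\ge1$, we get

$$\Phi^{(\ell)}-b\le p\phi_h+(\phi_d-b)+\rho_\ell\phi_K+c_\ell(p)U\le p(\phi-b)+c_\ell(p)U.$$

Taking the infimum over flexible policies gives (12).

For the last assertion, let $a_r$ solve $\psi_\ell'(a_r)=r$. If $u_0\ge a_r$, the choice $p=r$ gives $u_\ell\le\psi_\ell(a_r)+r(u_0-a_r)$. If $0<u_0<a_r$, the choice $p=\psi'_\ell(u_0)>r$ gives $u_\ell\le\psi_\ell(u_0)$. If $u_0=0$, let $p\to\infty$. Together with $u_\ell\le1$, these prove the claim. □

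For the inflexible case, (11) reads

$$B_{1,r}(s)=\begin{cases}s-s\ln s&(0\le s\le e^{-r}),\\ \min\{1,\ rs+e^{-r}\}&(e^{-r}\le s\le1).\end{cases} \tag{13}$$

The difference $B_{1,r}(s)-s$ is non-decreasing until $B_{1,r}$ reaches 1 at $s=(1-e^{-r})/r$. Therefore, every compensatory instance with $\rho\le r$ satisfies

$$\frac VU\le1-\frac{1-e^{-r}}r. \tag{14}$$

The right-hand side equals $1/e$ for $r=1$.

***Remark 1***

Proposition 3.1 and (6) also give $Y_t\le q^{-\ell}X_t$. For a power disutility $h(x)=x^m$, the same proof yields $u_\ell\le\max\{\rho_\ell,q^{-m\ell}\}u_0$. Proposition 4.1 below shows that no linear bound holds uniformly over convex disutilities.

## 4. Extremal examples

We use the following estimate twice. Suppose that a regime $i_*$ is entered at rate at most 1 from each other regime and is left at rate at least $n$. The forward equation then gives, from any initial regime,

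$$\mathbb P(\alpha_t=i_*)\le e^{-nt}+1/n. \tag{15}$$

### 4.1 A rare drought in the logistic model

Take $J=\{0,1\}$ and $G(i,x)=\mu(\gamma_i-x)$ with $\mu>0$ and $0<\gamma_1<\gamma_0<1$. This is Eq. (73) of YYT with constant capacity and $\gamma_i=1-\eta Q_i/\mu$. Regime 0 is a drought, and the initial state is $(1,\gamma_1)$.

We arrange that a drought becomes harmful after a time $T$, and that droughts are too rare to justify precautionary orders. The flexible manager then needs one visit within this time, whereas the inflexible manager needs two.

***Proposition 4.1***

*Fix $\ell\ge1$, $T>0$, and any $\mu,\gamma_0,\gamma_1,\delta,q,\Lambda,K$. The switching rates, the observation cost, and a disutility $h(x)=H(x-x_*)_+$ can be chosen so that $(u_0,u_\ell)$ is arbitrarily close to $(e^{-\lambda T},\psi_\ell(e^{-\lambda T}))$ and $b/U$ is arbitrarily small. If $K$ is constant, one can also ensure $\rho_\ell=1$.*

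**(Proof of Proposition 4.1)**

*Step 1: Parameters.* Set $w_{1,0}=\varepsilon$, $w_{0,1}=w$, and $d=\varepsilon^2$. The first drought starts at time $S$ and has length $L$. The second starts at $S'$.

Let $x^L(t)$ be the solution started from $\gamma_1$ under regime 0 up to time $L$ and regime 1 afterwards. Set $x_*=x^\infty(T)$ and

$$\Delta(L)=\int_0^\infty e^{-\delta t}(x^L(t)-x_*)_+\,\mathrm dt,\qquad\bar\Delta=\mathbb E\Delta(L).$$

The function $\Delta$ is non-decreasing, is at most $1/\delta$, and is positive exactly when $L>T$.

Fix $0<\vartheta<\min\{1,\mu^{-1}\ln(1/q)\}$. We have

$$\mathbb E[\Delta(L);L>T+\vartheta]\le\delta^{-1}e^{-w(T+\vartheta)},\qquad
\bar\Delta\ge\Delta(T+\vartheta/2)\,e^{-w(T+\vartheta/2)}.$$

We can therefore choose $w$, and then $H$, so that

$$\mathbb E[\Delta(L);L>T+\vartheta]\le\vartheta\bar\Delta,\qquad\max K\le\vartheta H\bar\Delta. \tag{16}$$

Above $x_*$, the solution rises at speed at most $\mu$ in regime 0 and falls at speed at least $\mu x_*(x_*-\gamma_1)$ in regime 1. Hence, if $L\le T+\vartheta$, then $x^L\le x_*$ outside $[T,T+C\vartheta]$, where $C=1+1/(x_*(x_*-\gamma_1))$.

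We now let $\varepsilon\to0$ with $\vartheta,w,H$ fixed. Set $\beta=\mathbb Ee^{-\delta S}=\varepsilon/(\varepsilon+\delta)$. Since $\mathbb Ee^{-\delta S'}\le\beta^2$, the disutility after $S'$ is $O(\varepsilon^2)$. Thus $U=\beta H\bar\Delta+O(\varepsilon^2)$. Also, $\phi_d=O(\varepsilon^2)$ for every policy. Let $j\in\{0,\ell\}$.

*Step 2: Upper bound.* Always use the intensity $\lambda$, and place a single order at the first observation that finds a drought.

Suppose that $T<L\le T+\vartheta$ and that $N$ has more than $j$ points in $(S,S+T]$. The harvest then occurs by $S+T$. Since $G\le\mu$, the population needs more than $\vartheta$ units of time to regain its level before the harvest. It therefore stays below $x_*$ until $S'$. If $L\le T$, there is no disutility before $S'$ either. By (16),

$$\Phi^{(j)}\le\beta H\bar\Delta\,\big(\mathbb P(N_T\le j)+2\vartheta\big)+O(\varepsilon^2).$$

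*Step 3: Lower bound.* Take any policy with lead $j$. Let $\tau$ be the time of its first order and set $\pi=\mathbb E[e^{-\delta\tau};\tau<S]$. Then $\phi_K\ge\kappa'\pi$, where $\kappa'=(\underline\lambda/(\underline\lambda+\delta))^j\min K$. By memorylessness, $\mathbb E[e^{-\delta S};\tau\ge S]=\beta(1-\pi)$.

On the event $\{\tau\ge S\}\in\mathcal G_S$, no harvest occurs before the $(j+1)$th point of $N$ after $S$. Until then $X_{S+t}\ge x^L(t)$, because later droughts only raise the population. The length $L$, the points after $S$, and $\mathcal G_S$ are independent. Hence

$$\phi\ge\kappa'\pi+\beta(1-\pi)H\bar\Delta(1-\vartheta)\,\mathbb P(N_{T+C\vartheta}\le j).$$

Once $\beta H\bar\Delta\le\kappa'$, the right-hand side is smallest at $\pi=0$.

All limit points of $u_j$ as $\varepsilon\to0$ thus lie between $(1-\vartheta)\mathbb P(N_{T+C\vartheta}\le j)$ and $\mathbb P(N_T\le j)+2\vartheta$. Both tend to $\psi_j(e^{-\lambda T})$ as $\vartheta\to0$. Finally, $b/U\to0$, and the assertion on $\rho_\ell$ follows from (5). □

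For $\ell=1$ and $T=1/\lambda$, this gives $V/U\to1/e$. For general $T$, it gives $\Phi^{(\mathrm I)}/\Phi^{(\mathrm F)}\to1+\lambda T$, which is unbounded. By (8), it also shows that $c_\ell(p)$ in (12) cannot be lowered for any $p\ge1$.

### 4.2 The attainable region

The drought example makes the inflexible manager act too late. Floods can also make that manager pay too much. The two losses can be imposed together on the same bloom, and this fills the whole region allowed by Proposition 3.3.

***Proposition 4.2***

*Fix $\ell\ge1$, $r\ge1$, $q$, and $\Lambda$. The closure of the set of pairs $(u_0,u_\ell)$, over all compensatory instances with $\rho_\ell\le r$, is*

$$\{(s,t):\ 0\le s\le1,\ \ s\le t\le B_{\ell,r}(s)\}. \tag{17}$$

*In particular, (14) is sharp for every $r\ge1$.*

**(Proof of Proposition 4.2)**

The set (17) is closed and contains all such pairs by (3) and Proposition 3.3.

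Conversely, let $0<a<s\le1$ and $1\le P\le r$. **Proposition B.1**, with $\omega=s-a$, shows that the closure contains

$$\big(s,\ \min\{1,\ \psi_\ell(a)+P(s-a)\}\big).$$

By continuity, this extends to $0\le a\le s$. As $(a,P)$ ranges over the connected set $[0,s]\times[1,r]$, the second coordinate takes the values $s$ and $B_{\ell,r}(s)$, and hence all values between them. The origin is a limit of these points. □

### 4.3 Failure under an Allee effect

In Section 2.1.2 of YYT, the per capita growth rate is $g-\eta Q_i$, where $g$ is concave and vanishes both at zero and at the capacity. Unlike their logistic model, such a model need not be compensatory. The choice $g=\mu x(1-x)$, $\eta Q_0=0.09\mu$, and $\eta Q_1=0.24\mu$ gives

$$G(0,x)=\mu(x-0.1)(0.9-x),\qquad G(1,x)=\mu(x-0.4)(0.6-x). \tag{18}$$

Here, a single well-timed harvest can eradicate the population.

***Proposition 4.3***

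*Fix $\ell\ge1$ and $\Lambda$, and let $q=1/2$. There are instances of the form (18), with constant harvesting cost and $\rho_\ell=1$, for which $u_\ell=1$ and $u_0$ is arbitrarily small.*

**(Proof of Proposition 4.3)**

For large $n$ and $0<\delta\le1$, set

$$w_{0,1}=1,\quad w_{1,0}=n,\quad\mu=n^2,\quad K=\kappa=n^{-1/2},\quad d=\frac{\kappa\delta}{\ell\lambda},\quad h(x)=\delta\min\{1,4x\}.$$

Start from $(0,0.9)$. By (5), $\rho_\ell=1$. The interval $[0.6,0.9]$ is invariant without harvesting, so $U=1$.

There is an absolute constant $C$ such that, within the time $t_0=C/\mu$, regime 0 moves $0.3$ above $0.6$, while regime 1 moves $0.9$ below $0.7$ and $0.35$ below $0.05$.

*Lead $\ell$.* Take any policy, and let $M$ be its expected discounted number of harvests. Call a harvest at $\tau_k$ *effective* if $\alpha$ visits regime 1 during $[\tau_k,\tau_k+t_0]$ or $N$ has a point in $(\tau_k,\tau_k+t_0]$. Let $\zeta$ be the time of the first effective harvest.

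After each harvest preceding $\zeta$, the population returns to $[0.6,0.9]$ before the next observation. Thus $X\ge0.3$ up to $\zeta$, and $\phi_h\ge1-\mathbb Ee^{-\delta\zeta}$.

Integrating (15) against the exponential waiting time gives

$$\mathbb E[e^{-\delta\tau_k};\alpha_{\tau_k}=1\mid\mathcal G_{\tau_{k-1}}]\le\frac{\lambda+2}{n}\,\mathbb E[e^{-\delta\tau_k}\mid\mathcal G_{\tau_{k-1}}].$$

Since $\ell\ge1$, the event that a harvest occurs at $\tau_k$ belongs to $\mathcal G_{\tau_{k-1}}$. Moreover, a harvest in regime 0 is effective with conditional probability at most $(1+\lambda)t_0$. A union bound gives, for large $n$,

$$\mathbb Ee^{-\delta\zeta}\le\Big(\frac{\lambda+2}n+\frac{(1+\lambda)C}{n^2}\Big)M\le\kappa M=\phi_K.$$

Therefore $\phi_h+\phi_K\ge1$, and $u_\ell=1$ for all $\delta\le1$.

*Lead 0.* Use the intensity $\lambda$ and harvest once, at the first observation $\tau$ with $\alpha_\tau=1$ and $X_\tau\le0.7$. Each sojourn in regime 1 has, independently, the same positive probability of containing a point of $N$ more than $t_0$ after its start. Thus $\tau<\infty$ a.s., and its law does not depend on $\delta$.

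With probability at least $1-nt_0$, regime 1 persists until $\tau+t_0$. Then $X_{\tau+t_0}\le0.05$, and afterwards $G\le-0.04\mu$ in both regimes. Using (5), we obtain

$$\Phi^{(0)}\le1-\mathbb Ee^{-\delta(\tau+t_0)}+nt_0+5\delta/\mu+2\kappa.$$

The right-hand side tends to zero as $\delta\to0$ and then $n\to\infty$. □

## 5. Conclusions

For compensatory populations, we determined, up to closure, all possible pairs of normalized flexible and inflexible costs under a bound on the price factor. If postponement does not raise the price of a harvest, flexibility saves at most the fraction $1/e$ of the unmanaged disutility, whatever the flow chain. A rare drought in the logistic model shows that this fraction cannot be reduced. Under an Allee effect, an inflexible manager may gain nothing while a flexible one avoids almost all of the cost.

Two questions remain. The straight part of (13) was reached with non-logistic growth, and we have not determined the full region within the logistic family. Also, the density (10) relies on exponential waiting times, so other observation laws need a separate analysis.

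## Appendix A: Dynamic programming principle

**(Proof of Proposition 2.1)**

For $k\ge1$, let the state $s_k$ consist of $(\alpha_{\tau_k},X_{\tau_k})$ and the ordering decisions at the preceding $\ell$ observations. The manager knows $s_k$. The action at $\tau_k$ consists of an intensity and an ordering decision, and ranges over a finite set.

Under any enlarged policy, conditionally on $\mathcal G_{\tau_k}$, the waiting time $\tau_{k+1}-\tau_k$ is exponential with rate $\lambda^{(k)}$ and is independent of the future of $\alpha$. Let $\mathcal K_k$ be the cost incurred on $[\tau_k,\tau_{k+1})$, discounted to $\tau_k$. It is bounded. The conditional law of $(\mathcal K_k,\tau_{k+1}-\tau_k,s_{k+1})$ depends only on $s_k$ and the action. Hence

$$(\mathcal TF)(s)=\min_{\text{action}}\mathbb E\big[\mathcal K_k+e^{-\delta(\tau_{k+1}-\tau_k)}F(s_{k+1})\mid s_k=s,\ \text{action}\big]$$

defines a contraction of modulus $\lambda/(\lambda+\delta)$ on bounded Borel functions. Let $F$ be its fixed point.

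The discounted cost incurred before $\tau_k$, plus $e^{-\delta\tau_k}F(s_k)$, is a $(\mathcal G_{\tau_k})_{k\ge1}$-submartingale under every enlarged policy. It is a martingale if a minimizing action, selected as a Borel function of $s_k$, is always used. Since $\mathbb Ee^{-\delta\tau_k}\to0$, this selection is optimal from $\tau_1$ onward. Combining it with the best of the finitely many actions at time 0 gives an optimal enlarged policy that uses only the observations. □

## Appendix B: A model with both sources of loss

***Proposition B.1***

*Fix $\ell\ge1$, $q$, $\Lambda$, $a\in(0,1)$, $\omega>0$, and $P\ge1$. There is a sequence of compensatory instances with $\rho_\ell\le P$ such that*

$$u_0\to\min\{1,\ \omega+a\},\qquad u_\ell\to\min\{1,\ P\omega+\psi_\ell(a)\}.$$

In this model, preventing a bloom takes many harvests during a long waiting period, followed by one more before a deadline. The waiting period produces the terms containing $\omega$. The deadline produces $a$ and $\psi_\ell(a)$.

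**(Proof of Proposition B.1)**

Define $T$ by $a=e^{-\lambda T}$. Set $P_0=1$ and $P_\ell=P$, and let $j\in\{0,\ell\}$. All limits are taken as the integer $n\to\infty$, and all error terms are uniform over policies.

*Step 1: Construction.* Use the coordinate $y\le n+3$ defined by $x=q^{\,n+3-y}$. A harvest lowers $y$ by 1, and a velocity $\dot y=v(i,y)$ corresponds to $G=v\ln(1/q)$. Set $\mu=n^3$ and $\underline y=-\mu T$, with $n$ so large that $\underline y+n\le-1$. The regimes are as follows.

| Regime | Velocity $v$ | Transitions |
|---|---|---|
| Flood (waiting) | $\min\{1,(\underline y-y)_+\}$ | to Low at rate 1; to Rise 1 at rate $\varepsilon$ |
| Low (waiting) | $\min\{1,(\underline y-y)_+\}$ | to Flood at rate $n$; to Rise 1 at rate $\varepsilon$ |
| Rise $1,\dots,n^8$ | $\mu\min\{1,n+3-y\}$ | to the next one at rate $n^8/T$; the last leads to Plateau |
| Plateau | $0$ | to Flush at rate $n$ |
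| Flush | $-\mu$ | absorbing |

Each velocity is Lipschitz continuous, non-increasing, constant near $-\infty$, and non-positive at $n+3$. The model is therefore compensatory. Start in Flood with $y_0=\underline y+n$.

Set $h=0$ for $y\le-2/3$ and $h=n$ for $y\ge-1/3$, with linear interpolation in $y$. Set $\kappa=\omega/n$, with $K=P\kappa$ in Flood and $K=\kappa$ elsewhere.

To choose $\varepsilon$, run the Flood–Low chain without exit. Wait until $n$ points of $N$ have fallen in Low, and then wait for $\ell$ further points. This takes an a.s. finite time $\zeta$. Choose $\varepsilon\le n^{-2}$ with $\mathbb Ee^{-\varepsilon\zeta}\ge1-1/n$. Finally, set $\delta=\varepsilon/n$ and $d=\kappa\delta/(\ell\lambda)$. By (5), $\rho_\ell\le P$ and $b\le\phi_d\to0$.

*Step 2: Only the plateau contributes disutility.* Let $S$ be the end of the waiting period, $R$ the total duration of the rise, and $\Theta$ the duration of the plateau. Then $S$ is exponential with rate $\varepsilon$, so $\mathbb Ee^{-\delta S}\to1$. The variable $R$ has mean $T$ and standard deviation $Tn^{-4}$, and $n\Theta$ is standard exponential. The variables $R$ and $\Theta$, the points of $N$ after $S$, and $\mathcal G_S$ are independent. By Chebyshev's inequality, the event

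$$\Gamma=\{|R-T|\le1/(6\mu)\}$$

has probability tending to 1.

Under any policy, $y\le y_0\le-1$ while waiting, and $y_{S+t}\le n+\mu(t-T)$ during the rise. In each of the rise and the flush, the time spent above $-1$ is therefore at most $(n+1)/\mu+|R-T|$. The expected disutility outside the plateau is at most

$$2n\big((n+1)n^{-3}+Tn^{-4}\big)\to0.$$

The disutility on the plateau is at most $n\Theta$. If $y\ge-1/3$ throughout the plateau, it is at least $e^{-\delta S}Z$, where $Z=n\Theta e^{-\delta(R+\Theta)}$.

Let $N^*$ count the points of $N$ in $(S,S+R+\Theta]$. With probability tending to 1, it equals the count in $(S,S+T]$, which is independent of $n\Theta$. Uniform integrability of $n\Theta$ gives

$$\mathbb E[Z;\Gamma,\ N^*\le j]\to\psi_j(a),\qquad\mathbb E[Z;\Gamma,\ N^*\le\sqrt n]\to1. \tag{19}$$

Without harvesting, the plateau lies above $-1/3$ on $\Gamma$. Hence $U\to1$.

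*Step 3: Upper bound.* We have $\Phi^{(j)}\le U+b\to1$. For the other bound, always use the intensity $\lambda$. While waiting, place orders at the first $n$ observations if $j=\ell$, or at the first $n$ observations in Low if $j=0$. Place one more order at the first observation after $S$. The harvests cost at most $P_j(n+1)\kappa\to P_j\omega$.

With probability at least $1-1/n$, the first $n$ harvests precede $S$, and then $y_S=\underline y$. Suppose in addition that $\Gamma$ occurs and that $N$ has more than $j$ points in $(S,S+T-1/\mu]$. The last harvest then occurs while $y\le-1$, and $y\le-5/6$ at all times, so there is no disutility.

The probability that one of these conditions fails tends to $\psi_j(a)$, and this failure is independent of $\Theta$. Therefore

$$\limsup\Phi^{(j)}\le\min\{1,\ P_j\omega+\psi_j(a)\}. \tag{20}$$

*Step 4: The price of early orders.* Take any policy with lead $j$. Let $M$ be the expectation of the sum of $e^{-\delta\tau_k}$ over orders placed at times $\tau_k<S$.

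Given $\mathcal G_{\tau_k}$, the delay $\tau_{k+j}-\tau_k$ has mean at most $j/\underline\lambda$. The expected discount factor over this delay is thus at least $1-\delta j/\underline\lambda$. Since $S$ has intensity $\varepsilon$, on $\{\tau_k<S\}$ we also have

$$\mathbb P(S\le\tau_{k+j}\mid\mathcal G_{\tau_k})\le\varepsilon j/\underline\lambda. \tag{21}$$

For $j\ge1$, conditioning on $\mathcal G_{\tau_{k+j-1}}$ and using (15) shows that the order is executed in Low with probability at most $(\lambda+1)/n$. It is therefore executed in Flood with probability $1-o(1)$. For both values of $j$,

$$\phi_K\ge(P_j-o(1))\kappa M. \tag{22}$$

*Step 5: The last harvest cannot be arranged in advance.* Let $\Omega_0\in\mathcal G_S$ be the event that an order is pending at $S$ or that $y_S\le\underline y-1/6$. By (21), pending orders contribute at most $\varepsilon jM/\underline\lambda$ to $\mathbb E[e^{-\delta S};\Omega_0]$.

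For $t\le S$, the inequality $y_t\le y_0$ shows that $\int_0^tv\,\mathrm ds$ is at most the number of orders placed before $t$. Integration by parts gives $\mathbb E\int_0^Se^{-\delta t}v\,\mathrm dt\le M$. Since $v\ge1/6$ whenever $y\le\underline y-1/6$ during the waiting period,

$$\mathbb E[e^{-\delta S};y_S\le\underline y-1/6]
=\varepsilon\,\mathbb E\int_0^Se^{-\delta t}\mathbf 1_{\{y_t\le\underline y-1/6\}}\,\mathrm dt\le6\varepsilon M.$$

As $\varepsilon=o(\kappa)$, we conclude that

$$\mathbb E[e^{-\delta S};\Omega_0]\le o(1)\,\kappa M. \tag{23}$$

*Step 6: Lower bound.* Split the complement of $\Omega_0$ into $\Omega_1$, where $y_S\ge\underline y+\sqrt n$, and $\Omega_2$, where $y_S<\underline y+\sqrt n$. Set $\pi_i=\mathbb E[e^{-\delta S};\Omega_i]$. Then $\pi_0+\pi_1+\pi_2\to1$.

On $\Omega_1\cap\Gamma\cap\{N^*\le\sqrt n\}$, compare $y$ with the path started from $\underline y+\sqrt n$ at time $S$ and subjected to the same harvests. That path stays below $n+2$, so it rises at speed $\mu$, and it is at least $-1/6$ throughout the plateau. The same lower bound holds for $y$.

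On $\Omega_2\cap\Gamma\cap\{N^*\le j\}$, no harvest occurs between $S$ and the end of the plateau. Hence $y=y_S+\mu R\ge-1/3$ on the plateau. By (19),

$$\phi_h\ge\pi_1+\psi_j(a)\pi_2-o(1).$$

On $\Omega_2$, at least $n-\sqrt n$ orders were placed before $S$, so $M\ge(n-\sqrt n)\pi_2$. Combining this with (22) and (23) gives

$$\phi_K-\pi_0\ge(P_j-o(1))\kappa M\ge P_j\omega\,\pi_2-o(1).$$

Adding the last two displays yields

$$\phi\ge\pi_0+\pi_1+\big(P_j\omega+\psi_j(a)\big)\pi_2-o(1)\ge\min\{1,\ P_j\omega+\psi_j(a)\}-o(1).$$

This matches (20). Since $U\to1$, $b\to0$, and $\psi_0(a)=a$, the proof is complete. □
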